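\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{The Depth of Input-Convex Neural Lyapunov Functions\\ for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural Lyapunov function can be made convex by construction, by restricting the signs of its weights. Without this restriction, shallow ReLU networks approximate the joint spectral radius of a switched linear system to any precision. We determine what the restriction costs in depth, when the width is unlimited.

Fix the number $M$ of modes and the approximation factor $\tau>1$. One hidden layer suffices if $\tau\ge\sqrt M$, a factor that quadratic Lyapunov functions already achieve. If $\tau<\sqrt M$, the number of hidden layers that is necessary and sufficient in dimension $n$ is
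\[ n^{\frac{\log M}{2\log\tau}-1}, \]
up to logarithmic factors. In particular, input-convex networks of depth $n^{o(1)}$ have asymptotically the same worst-case precision as ellipsoids. If the number of modes is unrestricted, every constant factor requires exponential depth. For fixed $M$, units that take the maximum of two hidden values bring the depth down to $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

Neural networks are now a common template for Lyapunov functions \cite{Chang,Manek}. Debauche, Edwards, Jungers and Abate \cite{DEJA} proposed switched linear systems as a test bed for this template. There, its quality is measured by one number, the \emph{precision} $\tau$: the factor by which it may overestimate the joint spectral radius (JSR). They proved that sufficiently wide ReLU networks of depth $\lceil\log_2(n+1)\rceil+1$ reach every precision $\tau>1$ in dimension $n$.

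The weights in that theorem have arbitrary signs. The same paper asks how to ensure that the output of the network is a norm, and its experiments keep the output weights nonnegative. With one hidden layer, as in most of those experiments, this constraint makes the output convex. The network is then the simplest \emph{input-convex neural network} (ICNN) \cite{Amos}; deeper ICNNs serve as Lyapunov functions in \cite{Manek}. We ask whether the approximation guarantee survives these sign constraints, and at what depth.

Earlier lower bounds do not settle this. Bakaev et al.\ \cite{Bakaev} show that an ICNN needs $n-1$ hidden layers to represent the maximum of $n$ numbers exactly. They and Valerdi \cite{Valerdi} also show that no fixed depth represents all convex piecewise linear functions. Hertrich and Loho \cite{HL} and Hertrich and Stargalla \cite{HS} bound the number of neurons needed for prescribed functions, in \cite{HL} also approximately. A system, however, does not prescribe its Lyapunov function, even approximately, and we do not limit the number of neurons. On the control side, Ahmadi and Jungers \cite{AJ} and Mason, Chitour and Sigalotti \cite{MCS} show that templates of bounded algebraic complexity fail on some stable systems of fixed dimension. Here the stability margin is fixed and the dimension grows.

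Our main contribution is the exact exponent of the required depth. For systems with $M$ modes, one hidden layer achieves $\tau=\sqrt M$. For $\tau=M^{1/p}$ with $p>2$, depth $n^{p/2-1}$ is necessary and sufficient, up to logarithmic factors (Theorem~\ref{Thm:Main}). For pairs of matrices, an error of $10\%$ thus takes about $n^{2.6}$ layers in the worst case, and an error of $1\%$ about $n^{34}$. The upper bound comes from an approximation theorem for subspaces of $\ell_p$, which adapts a sketching technique from streaming algorithms \cite{Andoni,WZ}. The lower bound combines a normal form for ICNNs with a system whose few modes generate many nearly orthogonal directions.

Our second contribution shows how the answer depends on the setting. With arbitrarily many modes, the required depth is exponential in $n$ (Theorem~\ref{Thm:Many}). With a fixed number of modes and pairwise maximum units, it is $\Theta(\log n)$ (Theorem~\ref{Thm:Max}). We close by explaining why neither benchmark of \cite{DEJA} detects the obstruction, and we give a small example that does.

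\subsection{Notation}
We write $\langle m\rangle=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|x|$, the standard basis vectors are $e_i$, and $\log$ is the natural logarithm. For a function $V$ on $\R^n$ we set
\[ \bar V(x):=V(x)+V(-x). \]

\section{Background}

\subsection{Joint Spectral Radius and Its Approximation}

Let $\Sigma=\{A_1,\dots,A_M\}\subset\R^{n\times n}$. For a word $w\in\langle M\rangle^k$, write $A_w=A_{w_k}\cdots A_{w_1}$, the empty product being the identity. The JSR is
\[ \rho(\Sigma):=\lim_{k\to\infty}\ \max_{w\in\langle M\rangle^k}\|A_w\|^{1/k}. \]
The system $x_{t+1}=A_{\sigma(t)}x_t$ is stable under arbitrary switching exactly when $\rho(\Sigma)<1$. For a continuous, positively homogeneous, positive definite function $V$, put
\[ \rho(\Sigma,V):=\max_{A\in\Sigma}\ \max_{x\ne0}\ \frac{V(Ax)}{V(x)}. \]
The JSR is the infimum of $\rho(\Sigma,V)$ over all norms $V$; see \cite{Jungers}. The infimum $\rho_{\mathcal Q}(\Sigma)$ over ellipsoidal norms satisfies
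\begin{equation}\label{Eq:Quad}
\rho_{\mathcal Q}(\Sigma)\le\sqrt{\min\{n,M\}}\ \rho(\Sigma)
\end{equation}
\cite{BN,BNT}. Sum-of-squares (SOS) polynomials of degree $2r$ achieve precision $M^{1/(2r)}$ \cite{PJ}.

\subsection{Input-Convex ReLU Networks}

\begin{defn}[ICNN]
An \emph{ICNN with $L$ hidden layers} has a finite set of neurons $J$, partitioned into possibly empty layers $J_1,\dots,J_L$. It computes
\begin{equation}\label{Eq:ICNN}
z_j(x)=\Big(w_j^\top x+\sum_{i\in J}P_{ji}z_i(x)\Big)_+\quad(j\in J),\qquad
V(x)=w_0^\top x+\sum_{j\in J}P_{0j}z_j(x).
\end{equation}
The vectors $w_0,w_j\in\R^n$ are arbitrary, and the weights $P_{0j},P_{ji}$ are nonnegative. For $j\in J$, $P_{ji}=0$ unless $i$ lies in an earlier layer than $j$. We call $L$ the \emph{depth}, and we denote by $\Cl_L$ the set of all such $V$ with $V(x)>0$ for $x\neq0$.
\end{defn}

All skip connections are allowed. As in \cite{DEJA}, we consider homogeneous functions and omit biases. If $V\in\Cl_L$, then $\bar V$ is a norm in $\Cl_L$ and $\rho(\Sigma,\bar V)\le\rho(\Sigma,V)$. The positive definite one-hidden-layer networks trained in \cite{DEJA} belong to $\Cl_1$. The deeper networks trained there have hidden weights of either sign, and our lower bounds do not apply to them.

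\section{Problem Statement}

The best bound on the JSR available from depth $L$ is
\[ \rho_L(\Sigma):=\inf_{V\in\Cl_L}\rho(\Sigma,V)\ \ge\ \rho(\Sigma). \]
No amount of width, data or training can certify a smaller value with this architecture. Let $\tau_L(n,M)$ be the least $\tau$ such that $\rho_L(\Sigma)\le\tau\rho(\Sigma)$ for every set $\Sigma$ of at most $M$ matrices in $\R^{n\times n}$.

\begin{Problem}
Given $M\ge2$ and $\tau>1$, how does the required depth
\[ L^\star(n,M,\tau):=\min\{L\ge1:\tau_L(n,M)\le\tau\} \]
grow with $n$? In particular, at what depth do ICNNs improve on the guarantee \eqref{Eq:Quad} of ellipsoids?
\end{Problem}

\section{Theoretical Results}

\subsection{Approximation Guarantees}

An ICNN can use its depth to compute a maximum, as in \cite{Chen}, and its width to compute an average.

\begin{lem}\label{Lem:Average}
Let $b_1,\dots,b_K$ be integrable random vectors such that $R(x):=\E\max_l|b_l^\top x|$ is a norm. For every $\eta>0$ there is a norm $V\in\Cl_{2K-1}$ with $|V-R|\le\eta R$.
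\end{lem}
\begin{proof}
Given vectors $a_1,\dots,a_m$, set $z_0=0$ and $z_l=(z_{l-1}+(a_l-a_{l+1})^\top x)_+$ for $1\le l<m$. By induction, $z_l+a_{l+1}^\top x=\max_{j\le l+1}a_j^\top x$. Hence each realization of $\max_l|b_l^\top x|$ is an ICNN with $2K-1$ layers. So is an average of independent realizations, computed in parallel. By the law of large numbers, these averages almost surely converge to $R$ at all rational points and have bounded Lipschitz constants. They therefore converge uniformly on the unit sphere.
\end{proof}

For $K=1$ and a centered Gaussian vector $b_1$, the function $R$ ranges over all ellipsoidal norms. Thus
\begin{equation}\label{Eq:OneLayer}
\rho_1(\Sigma)\le\rho_{\mathcal Q}(\Sigma)\le\sqrt M\,\rho(\Sigma).
\end{equation}
To go below $\sqrt M$, we start from a standard construction in the theory of the $p$-radius \cite{Protasov,BN}.

\begin{lem}\label{Lem:Lp}
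Let $p\ge1$ and $\gamma>M^{1/p}\rho(\Sigma)$. There is a norm of the form $N(x)=\|Bx\|_p$, with $B$ a matrix, such that $\rho(\Sigma,N)\le\gamma$.
\end{lem}
\begin{proof}
Choose $k\ge1$ with $M^k\max_{w\in\langle M\rangle^k}\|A_w\|_p^p\le\gamma^{pk}$, and set
\[ N(x)^p=\sum_{j=0}^{k-1}\gamma^{-pj}\sum_{w\in\langle M\rangle^j}\|A_wx\|_p^p. \]
Then $\gamma^{-p}\sum_iN(A_ix)^p$ is the same sum taken over $1\le j\le k$. The term $j=k$ is at most the term $j=0$, so $\sum_iN(A_ix)^p\le\gamma^pN(x)^p$.
\end{proof}

We approximate such norms in the coordinates given by the following theorem.

\begin{thm}[Lewis \cite{Lewis}]\label{Thm:Lewis}
Let $1\le p<\infty$ and let $N(x)=\|Bx\|_p$ be a norm on $\R^n$. After an invertible linear change of coordinates, there are finitely many unit vectors $u_j$ and weights $\lambda_j>0$ with
\[ N(x)^p=\sum_j\lambda_j|u_j^\top x|^p,\qquad\sum_j\lambda_ju_ju_j^\top=I. \]
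\end{thm}

The next proof uses the idea of Andoni's sketch \cite{Andoni}, also applied to subspaces in \cite{WZ}: multiply the coordinates by heavy-tailed variables, add them in buckets with random signs, and read the largest bucket. We use a Poisson version. It makes the law of the large terms exactly independent of $x$, which gives distortion close to one.

\begin{thm}\label{Thm:Approx}
Let $p>2$ and $0<\delta\le1$. Put
\[ K=\Big\lceil\frac{p}{p-2}\,\delta^{-p}\,n^{p/2-1}\Big\rceil,\qquad\eta=3\delta\log(2eK), \]
and assume $\eta<1$. For every norm $N(x)=\|Bx\|_p$ on $\R^n$ there is a norm $V\in\Cl_{2K-1}$ with $|V-N|\le\eta N$.
\end{thm}
\begin{proof}
The class $\Cl_{2K-1}$ is invariant under changes of coordinates, so we may use those of Theorem~\ref{Thm:Lewis}. Taking traces gives $\sum_j\lambda_j=n$. H\"older's inequality then gives $|x|\le\Delta N(x)$, where $\Delta=n^{1/2-1/p}$.

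Put $r_0=\delta/\Delta$. For each $l\in\langle K\rangle$, each $j$ and each $\epsilon=\pm1$, take an independent Poisson process $\Pi_{l,j,\epsilon}$ on $(r_0,\infty)$ with intensity $\frac{\lambda_j}{2K}\,p\,r^{-p-1}dr$. Define
\[ b_l=\sum_{j,\epsilon}\ \sum_{r\in\Pi_{l,j,\epsilon}}\epsilon\,r\,u_j,\qquad R(x)=\E\max_l|b_l^\top x|. \]
The sums have finitely many terms almost surely, and $b_l$ is integrable because $p>1$.

Fix $x$ with $N(x)=1$. For each $l$, the summands $\xi=\epsilon r\,u_j^\top x$ of $b_l^\top x$ form a Poisson process on $\R$ with a symmetric intensity measure $\nu$. These $K$ processes are independent. Since $|u_j^\top x|\le\Delta$, we have $t/|u_j^\top x|\ge r_0$ for $t\ge\delta$. Hence
\begin{equation}\label{Eq:Tail}
\nu(|\xi|>t)=\frac1K\sum_j\lambda_j|u_j^\top x|^p\,t^{-p}=\frac{t^{-p}}K\qquad(t\ge\delta).
\end{equation}
Moreover, by the choice of $K$,
\begin{equation}\label{Eq:Variance}
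\int\xi^2d\nu=\frac{|x|^2}K\,\frac p{p-2}\,r_0^{2-p}\le\frac p{p-2}\,\frac{\Delta^p\delta^{2-p}}K\le\delta^2.
\end{equation}
Write $b_l^\top x=S_l^>+S_l^\le$, where $S_l^>$ collects the summands with $|\xi|>\delta$.

By \eqref{Eq:Tail} and symmetry, the joint law of the $S_l^>$ does not depend on $x$. Neither does $\kappa:=\E\max_l|S_l^>|$. With probability $1-e^{-1}$, one of the $K$ processes has a point with $|\xi|>1$. Given the moduli of the points, their signs are independent and uniform, so the conditional expectation of $|S_l^>|$ is at least the modulus of any of its summands. Therefore $\kappa\ge1-e^{-1}>1/2$.

For the small summands, \eqref{Eq:Variance} and the inequality $\cosh t-1\le t^2$ on $[-1,1]$ give
\[ \E\exp(\pm S_l^\le/\delta)=\exp\int_{|\xi|\le\delta}\big(\cosh(\xi/\delta)-1\big)\,d\nu\le e. \]
Summing over $l$ and both signs and applying Jensen's inequality, we get $\E\max_l|S_l^\le|\le\delta\log(2eK)=\eta/3$.

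Thus $|R(x)-\kappa|\le\eta/3$ whenever $N(x)=1$. By homogeneity, $|R/\kappa-N|\le\frac23\eta N$. In particular $R/\kappa$ is a norm, and Lemma~\ref{Lem:Average} completes the proof.
\end{proof}

\subsection{Limitations Imposed by the Depth}

The linear terms $w_j^\top x$ of different layers may cancel, which makes \eqref{Eq:ICNN} hard to estimate directly. The following normal form removes these cancellations.

\begin{lem}\label{Lem:Normal}
Let $V\in\Cl_L$ be given by \eqref{Eq:ICNN}. There are vectors $\theta_j\in\R^n$, numbers $\omega_j\ge0$, and a nondecreasing, convex, positively homogeneous function $F:\R_{\ge0}^J\to\R_{\ge0}$ such that, with $t(x):=(|\theta_j^\top x|)_{j\in J}$,
\begin{align}
F(t(x))&\le\bar V(x)\le2F(t(x))&&(x\in\R^n),\label{Eq:Normal1}\\
F(t)&\le\sum_j\omega_jt_j\le L\,F(t)&&(t\in\R_{\ge0}^J).\label{Eq:Normal2}
\end{align}
\end{lem}
\begin{proof}
Define, layer by layer,
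\[ \theta_j=w_j+\sum_iP_{ji}\theta_i,\qquad f_j(t)=\max\Big\{t_j,\ \sum_iP_{ji}f_i(t)\Big\},\qquad F=\sum_jP_{0j}f_j. \]
Thus $\theta_j^\top x$ is the value that neuron $j$ would take if all rectifiers were deleted. The function $F$ is nondecreasing, convex and positively homogeneous, hence subadditive.

The differences $g_j=z_j(x)-\theta_j^\top x$ satisfy $g_j=\max\{-\theta_j^\top x,\sum_iP_{ji}g_i\}$. Put $t_j^\pm=(\pm\theta_j^\top x)_+$. By induction, $g_j\ge0$ and $g_j=f_j(t^-)$. So $V(x)$ is the sum of $F(t^-)$ and a linear function of $x$, which gives
\[ \bar V(x)=F(t^-)+F(t^+). \]
Since $t(x)=t^-+t^+$, subadditivity and monotonicity give \eqref{Eq:Normal1}.

Set $\omega_j=F(e_j)$. The first inequality in \eqref{Eq:Normal2} is subadditivity. Suppose that $t$ is supported on one layer $J_l$. Then $f_j(t)=0$ in earlier layers, $f_j(t)=t_j$ in $J_l$, and $f_j(t)=\sum_iP_{ji}f_i(t)$ in later layers. So $F$ is linear on such vectors. For general $t$, monotonicity now gives $\sum_{j\in J_l}\omega_jt_j\le F(t)$. Summing over $l$ proves the second inequality.
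\end{proof}

As a consequence, a shallow ICNN cannot be much larger on one well-spread distribution than on another, whatever its width. Averaging arguments of this kind are classical for subspaces of Banach lattices; see, e.g., \cite{FJ}. Here \eqref{Eq:Normal2} lets the depth take the place of the dimension of the lattice.

\begin{lem}\label{Lem:Compare}
Let $X,Y$ be integrable random vectors and $\alpha,\beta>0$. Suppose that, for every unit vector $\theta$,
\[ \E|\theta^\top X|\ge\alpha,\qquad\E\big(|\theta^\top Y|-\beta\big)_+\le\beta/L. \]
Then every $V\in\Cl_L$ satisfies $\E\bar V(Y)\le(4\beta/\alpha)\,\E\bar V(X)$.
\end{lem}
\begin{proof}
Use Lemma~\ref{Lem:Normal} and put $r=(|\theta_j|)_{j\in J}$. By Jensen's inequality and monotonicity,
\[ \E\bar V(X)\ge F(\E\,t(X))\ge\alpha F(r). \]
On the other hand, $t_j(Y)\le\beta r_j+(t_j(Y)-\beta r_j)_+$. Subadditivity and both parts of \eqref{Eq:Normal2} give
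\[ \tfrac12\E\bar V(Y)\le\beta F(r)+\sum_j\omega_j\,\E(t_j(Y)-\beta r_j)_+\le\beta F(r)+\frac\beta L\sum_j\omega_jr_j\le2\beta F(r).\qedhere \]
\end{proof}

\subsection{Systems That Require Depth}

We now build a system with bounded trajectories that maps each value of $Y$ to a large multiple of a value of $X$ in few steps. Two published results provide the distributions.

\begin{thm}[Kashin \cite{Kashin}; see Lecture~4 in \cite{Ball}]\label{Thm:Kashin}
There is an absolute constant $c_0>0$ with the following property. For every $d$ there is an orthogonal matrix $U\in\R^{d\times d}$ such that a uniformly random element $X$ of the list
\[ \mathcal X=(e_1,\dots,e_d,Ue_1,\dots,Ue_d) \]
satisfies $\E|\theta^\top X|\ge c_0/\sqrt d$ for every unit vector $\theta$.
\end{thm}

For a symmetric matrix $G$, let $\|G\|_{(d)}$ be the largest spectral norm of a principal submatrix of order at most $d$.

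\begin{thm}[Special case of Lemma~3.5 in \cite{RV}]\label{Thm:RV}
Let $2\le d\le m$, let $\phi_1,\dots,\phi_d\in\{\pm1\}^m$, and let $\epsilon_1,\dots,\epsilon_d$ be independent uniform signs. Then, for an absolute constant $C_0$,
\[ \E\Big\|\sum_s\epsilon_s\phi_s\phi_s^\top\Big\|_{(d)}\le C_0\sqrt{d\,(\log d)^3\log m}\ \Big\|\sum_s\phi_s\phi_s^\top\Big\|_{(d)}^{1/2}. \]
\end{thm}

The values of $Y$ will be words of a random code, generated by multiplying sign matrices. The restricted isometry property was applied to random linear codes in \cite{CGV}. The product structure matters here because the system can run through all these words without storing their index. This keeps the dimension small enough to obtain the exact exponent.

\begin{thm}\label{Thm:Lower}
Let $M\ge2$ and $L\ge1$, let $d\ge2$ be a power of two, and put $k=\lfloor\log_ML\rfloor+\lceil\log_Md\rceil+2$. In every dimension $n\ge kd$ there is a set $\Sigma$ of at most $M$ matrices such that
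\begin{equation}\label{Eq:Lower}
\rho(\Sigma)\le1\qquad\text{and}\qquad\rho_L(\Sigma)^k\ge\frac{c\,\sqrt d}{k\log M\,(\log d)^{3/2}},
\end{equation}
where $c>0$ is an absolute constant.
\end{thm}
\begin{proof}
Write $k=k_1+k_2+1$ with $k_1=\lfloor\log_ML\rfloor+1$ and $k_2=\lceil\log_Md\rceil$. Put $m=dM^{k_1}$ and $\ell=k\log M$. Then $m\ge dL$, $2d\le m\le e^\ell$ and $\ell>2$. Take $U$, $\mathcal X$ and $X$ from Theorem~\ref{Thm:Kashin}. Let $H$ be an orthogonal $d\times d$ matrix with entries $\pm1/\sqrt d$ and columns $h_1,\dots,h_d$.

\emph{Step 1: the vectors.} For $j\in\langle k_1\rangle$ and $i\in\langle M\rangle$, let $D_{j,i}$ be a diagonal $d\times d$ matrix. All diagonal entries of all these matrices are independent uniform signs. Define $m$ unit vectors by
\[ y_{a,b}=D_{1,b_1}\cdots D_{k_1,b_{k_1}}h_a,\qquad a\in\langle d\rangle,\quad b\in\langle M\rangle^{k_1}. \]
We claim that, for an absolute constant $C$, the signs can be fixed so that
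\begin{align}
|x^\top y_{a,b}|&\le\mu:=3\sqrt{\ell/d}&&\text{for all }x\in\mathcal X\text{ and all }a,b,\label{Eq:Flat}\\
\sum_{(a,b)\in T}(\theta^\top y_{a,b})^2&\le\Lambda:=C\ell(\log d)^3&&\text{for all }|\theta|=1\text{ and }|T|\le d.\label{Eq:RIP}
\end{align}

Each $y_{a,b}$ is uniform on $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality and a union bound over $2dm\le e^{2\ell}$ pairs of vectors, \eqref{Eq:Flat} fails with probability at most $2e^{2\ell-9\ell/2}<1/2$.

Let $G$ be the Gram matrix of the $y_{a,b}$. Vectors with the same $b$ are orthonormal. If $b\ne b'$, some sign matrix occurs exactly once in $y_{a,b}^\top y_{a',b'}$, so this product has mean zero. Hence $\E G=I$. Also $G=\frac1d\sum_{s=1}^d\phi_s\phi_s^\top$, where $\phi_s\in\{\pm1\}^m$ lists the $s$-th coordinates of the vectors $\sqrt d\,y_{a,b}$. The $\phi_s$ are independent. Symmetrization, Theorem~\ref{Thm:RV} and Jensen's inequality give
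\[ \E\|G\|_{(d)}\le1+\frac2d\,\E\Big\|\sum_s\epsilon_s\phi_s\phi_s^\top\Big\|_{(d)}\le1+2C_0\sqrt{\ell(\log d)^3}\,\big(\E\|G\|_{(d)}\big)^{1/2}. \]
So $\E\|G\|_{(d)}\le\Lambda/2$ if $C$ is large enough. By Markov's inequality, $\|G\|_{(d)}\le\Lambda$ with probability at least $1/2$. This is \eqref{Eq:RIP}, and the claim follows. Fix such signs.

\emph{Step 2: the tail bound.} Let $Y=y_{a,b}$ with $(a,b)$ uniformly random, and put $\beta=\sqrt{\Lambda/d}$. Let $|\theta|=1$. By \eqref{Eq:RIP}, the set $T$ of indices with $|\theta^\top y_{a,b}|>\beta$ has fewer than $d$ elements. By \eqref{Eq:RIP} again and Cauchy--Schwarz, $\sum_T|\theta^\top y_{a,b}|\le\sqrt{d\Lambda}=d\beta$. Therefore $\E(|\theta^\top Y|-\beta)_+\le d\beta/m\le\beta/L$. Lemma~\ref{Lem:Compare} gives
\begin{equation}\label{Eq:Static}
\E\bar V(Y)\le\frac{4\sqrt\Lambda}{c_0}\,\E\bar V(X)\qquad\text{for all }V\in\Cl_L\text{ on }\R^d.
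\end{equation}

\emph{Step 3: the system.} Assign distinct labels $(a_1,\dots,a_{k_2})\in\langle M\rangle^{k_2}$ to the indices $a\in\langle d\rangle$. For $i\in\langle M\rangle$, define $d\times d$ matrices
\[
B_{j,i}=D_{j,i}\quad(j\in\langle k_1\rangle),\qquad
B_{k_1+j,i}=\sum_{a:\,a_j=i}h_ah_a^\top\quad(j\in\langle k_2\rangle),\qquad
B_{k,i}=\begin{cases}\mu^{-1}H^\top&i=1,\\ \mu^{-1}UH^\top&i\ge2.\end{cases}
\]
A \emph{cycle} is a product $B_{k,i_k}\cdots B_{1,i_1}$. The product of its $k_2$ projections is either $0$ or some $h_ah_a^\top$. So the nonzero cycles are exactly the matrices
\begin{equation}\label{Eq:Cycle}
\mu^{-1}x\,y_{a,b}^\top,\qquad a\in\langle d\rangle,\quad b\in\langle M\rangle^{k_1},\quad x\in\{e_a,Ue_a\}.
\end{equation}
By \eqref{Eq:Flat}, every nonempty product of cycles has spectral norm at most $\mu^{-1}$.

Split $kd$ of the $n$ coordinates into $k$ blocks of size $d$. Let $A_i$ map block $j$ to block $j+1$ (modulo $k$) by $B_{j,i}$, and let it vanish on the other coordinates. On each block, a product of the $A_i$ acts as a product of cycles, with fewer than $k$ further factors at either end. All these products are uniformly bounded, so $\Sigma=\{A_1,\dots,A_M\}$ has $\rho(\Sigma)\le1$.

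\emph{Step 4: conclusion.} Identify $\R^d$ with the first block. Let $N$ be any norm with $\rho(\Sigma,N)\le\gamma$. The cycle \eqref{Eq:Cycle} sends $y_{a,b}$ to $\mu^{-1}x$, so $N(x)\le\mu\gamma^kN(y_{a,b})$. Averaging over $a$, $b$ and the two choices of $x$ gives
\begin{equation}\label{Eq:Dynamic}
\E N(X)\le\mu\gamma^k\,\E N(Y).
\end{equation}
Now let $V\in\Cl_L$, and take $N=\bar V$ and $\gamma=\rho(\Sigma,V)$. The restriction of $V$ to the first block is again in $\Cl_L$. Since $\E\bar V(X)>0$, \eqref{Eq:Static} and \eqref{Eq:Dynamic} give $\gamma^k\ge c_0/(4\mu\sqrt\Lambda)$. This is \eqref{Eq:Lower}.
\end{proof}

\subsection{The Optimal Depth}

The two bounds match, and together they solve Problem~1.

\begin{thm}\label{Thm:Main}
Fix $M\ge2$ and $\tau>1$, and put $p=\log M/\log\tau$.
\begin{enumerate}
\item If $\tau\ge\sqrt M$, then $L^\star(n,M,\tau)=1$ for all $n$.
\item If $\tau<\sqrt M$, there are $c,C>0$, depending only on $M$ and $\tau$, such that for all large $n$,
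\[ c\,n^{p/2-1}(\log n)^{-3p}\ \le\ L^\star(n,M,\tau)\ \le\ C\,n^{p/2-1}(\log n)^{3p}. \]
\end{enumerate}
Consequently, if $L=n^{s+o(1)}$ for a fixed $s\ge0$, then
\begin{equation}\label{Eq:Limit}
\lim_{n\to\infty}\tau_L(n,M)=M^{1/(2+2s)}.
\end{equation}
\end{thm}
\begin{proof}
The first statement is \eqref{Eq:OneLayer}. Suppose $p>2$. Constants below depend only on $M$ and $\tau$.

For the upper bound, apply Theorem~\ref{Thm:Approx} with exponent $q=p+1/\log n$ and $\delta=(\log n)^{-3}$. Then $K=O(n^{p/2-1}(\log n)^{3p})$ and $\eta=O((\log n)^{-2})$. Approximating the norm of Lemma~\ref{Lem:Lp} and letting $\gamma$ decrease to $M^{1/q}\rho(\Sigma)$, we obtain
\[ \tau_{2K-1}(n,M)\le\frac{1+\eta}{1-\eta}\,M^{1/q}=\tau\,\frac{1+\eta}{1-\eta}\,\exp\Big(-\frac{\log M}{pq\log n}\Big). \]
This is less than $\tau$ for large $n$.

For the lower bound, let $L=L^\star(n,M,\tau)$. By the upper bound, there is $C_1$ such that the integer $k$ of Theorem~\ref{Thm:Lower} is at most $C_1\log n$ for every $d\le n$. Let $d$ be the largest power of two not exceeding $n/(C_1\log n)$, so that $kd\le n$. The system of Theorem~\ref{Thm:Lower} must satisfy $\rho_L(\Sigma)\le\tau$. Since $\tau^{pk}=M^k\le M^3Ld$, \eqref{Eq:Lower} gives
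\begin{equation}\label{Eq:Final}
(M^3Ld)^{1/p}\ge\tau^k\ge c_1\sqrt d\,(\log n)^{-5/2}.
\end{equation}
Hence $L\ge c_2\,d^{p/2-1}(\log n)^{-5p/2}\ge c\,n^{p/2-1}(\log n)^{-3p}$.

Finally, let $L=n^{s+o(1)}$. For large $n$, the second statement gives $\tau_L(n,M)>M^{1/p}$ if $p>2+2s$, and $\tau_L(n,M)\le M^{1/p}$ if $2<p<2+2s$. Together with \eqref{Eq:OneLayer} for $s=0$, this proves \eqref{Eq:Limit}.
\end{proof}

For $s=0$, \eqref{Eq:OneLayer} and \eqref{Eq:Limit} show that the logarithmic depth of \cite{DEJA} leaves an ICNN with the same limiting worst-case precision as ellipsoids. Matching the guarantee $M^{1/(2r)}$ of SOS polynomials of degree $2r$ takes depth $n^{r-1+o(1)}$.

The upper bound needs little width. By \cite{JLLS}, a finite sum of seminorms on $\R^n$ is approximated within a factor $1\pm\varepsilon$ by a nonnegative combination of $O(\varepsilon^{-2}n\log(n/\varepsilon)(\log n)^{2.5})$ of them. Our network is a sum of seminorms, each computed with one neuron per layer. Taking $\varepsilon=(\log n)^{-2}$ leaves the proof above unchanged and gives width $O(n(\log n)^8)$.

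\subsection{Many Modes and Maximum Units}

The guarantee of \cite{DEJA} holds for any number of matrices. For ICNNs, such a guarantee costs exponential depth. The proof uses a volume estimate in the style of Gluskin \cite{Gluskin}.

\begin{thm}\label{Thm:Many}
There is an absolute constant $c>0$ such that, for every $n$, some finite set $\Sigma\subset\R^{n\times n}$ with $\rho(\Sigma)\le1$ satisfies
\[ \rho_L(\Sigma)\ge c\sqrt{\frac n{\log(2L)}}\qquad\text{for all }L\ge1. \]
For fixed $\tau>1$, the least depth that achieves precision $\tau$ on all finite sets is $e^{\Theta(n)}$.
\end{thm}
\begin{proof}
Take $\mathcal X$ and $X$ from Theorem~\ref{Thm:Kashin} with $d=n$. Let $W$ be the norm with unit ball $\operatorname{conv}(\pm\mathcal X)$. Let $\Sigma$ consist of the matrices $xf^\top$, where $x\in\mathcal X$ and $f$ is a vertex of the dual unit ball. These matrices do not increase $W$, so $\rho(\Sigma)\le1$.

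Let $V\in\Cl_L$ and $\gamma=\rho(\Sigma,V)$. Choosing $f$ with $f^\top y=W(y)$ gives $\bar V(x)W(y)\le\gamma\bar V(y)$ for all $x\in\mathcal X$ and $y\in\R^n$. Let $Y$ be a standard Gaussian vector and $\beta=\sqrt{2\log(2L)}$. For $|\theta|=1$ we have $\E(|\theta^\top Y|-\beta)_+\le e^{-\beta^2/2}\le\beta/L$. By Lemma~\ref{Lem:Compare},
\[ \E W(Y)\le\gamma\,\frac{\E\bar V(Y)}{\E\bar V(X)}\le\frac{4\gamma\beta\sqrt n}{c_0}. \]

It remains to bound $\E W(Y)$ from below. The linear program $W(y)=\min\{\sum_x|t_x|:\sum_xt_xx=y\}$ has an optimal solution with at most $n$ nonzero entries. So the unit ball of $W$ is covered by $\binom{2n}n\le4^n$ symmetric convex hulls of $n$ unit vectors. Each has volume at most $2^n/n!$, by Hadamard's inequality. Hence
\[ \mathbb P\big(W(Y)\le n/20\big)\le(2\pi)^{-n/2}\,\frac{(8n/20)^n}{n!}\le\Big(\frac{2e}{5\sqrt{2\pi}}\Big)^n<\frac12. \]
Thus $\E W(Y)\ge n/40$, and the lower bound follows.

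Conversely, the dual unit ball of any norm has an $\varepsilon$-net, in the dual norm, with at most $(3/\varepsilon)^n$ points. The largest absolute value of the corresponding linear forms lies between $1-\varepsilon$ times the norm and the norm itself. Lemma~\ref{Lem:Average} then gives depth $e^{O(n)}$.
\end{proof}

A rectifier can only compare a hidden value with a linear function of the input. Suppose instead that each neuron computes $\max\{g,g'\}$, where $g$ and $g'$ are each a linear form plus a nonnegative combination of neurons of earlier layers. The output is still convex. Such networks with \emph{maximum units} are studied in \cite{Valerdi,HL}.

\begin{thm}\label{Thm:Max}
Fix $M\ge2$ and $1<\tau<\sqrt M$. With maximum units, the least depth that achieves precision $\tau$ for all sets of at most $M$ matrices in dimension $n$ is $\Theta(\log n)$.
\end{thm}
\begin{proof}
For the upper bound, compute each maximum in Lemma~\ref{Lem:Average} by a binary tree, of depth $\lceil\log_2(2K)\rceil=O(\log n)$.

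For the lower bound, we claim that every function $f$ of depth $L$ admits a finite sum $Z(x)=\sum_i|a_i^\top x|$ with $\bar f\le Z\le3^L\bar f$. This is clear for linear $f$, and it is preserved by nonnegative combinations. Let $f=\max\{g,g'\}$ with $g,g'$ of depth $L-1$. Choose linear forms $u\le g$ and $u'\le g'$. Then $f\le u+(g-u)+(g'-u')+(u'-u)_+$, so
\[ \bar f\le\bar g+\bar g'+|u-u'|. \]
Each of the three terms on the right is at most $\bar f$. The claim follows by induction.

Now take the system of Theorem~\ref{Thm:Lower} for one hidden layer, with $d$ of order $n/\log n$. Let $V$ be a positive definite network of depth $L$ with maximum units. Its function $Z$ lies in $\Cl_1$, so \eqref{Eq:Static} holds for $V$ with an extra factor $3^L$. Combine this with \eqref{Eq:Dynamic}. As in \eqref{Eq:Final}, precision $\tau=M^{1/p}$ forces
\[ 3^L(M^3d)^{1/p}\ge c_1\sqrt d\,(\log n)^{-5/2}. \]
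Since $p>2$, this gives $L=\Omega(\log n)$.
\end{proof}

\section{Evaluation on Examples}

We compute $\rho_1$ exactly for the two benchmarks of \cite{DEJA} and for an enlargement of the second.

\begin{exmp}[Planar systems]
Every polygon symmetric about the origin is a sum of centered segments. So every polygonal norm on $\R^2$ has the form $\sum_i|a_i^\top x|$, and $\rho_1(\Sigma)=\rho(\Sigma)$ for all planar systems. This agrees with Table~1 of \cite{DEJA}, where additional layers bring no improvement.
\end{exmp}

\begin{exmp}[The eight-dimensional benchmark]
The system $\Sigma_8$ of \cite{DEJA} has modes $A_i=v_ie_i^\top$, where $v_1=\mathbf 1$ and $v_i=\mathbf 1-2e_i$ for $2\le i\le8$. These sign vectors form a basis, so $V(\sum_jt_jv_j):=\sum_j|t_j|$ defines a norm. It satisfies $V(A_ix)=|x_i|\le V(x)$. One hidden layer with $16$ neurons and nonnegative output weights therefore attains $\rho(\Sigma_8)=1$ exactly.
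\end{exmp}

\begin{exmp}[All sign vectors]
Let $\Sigma=\{ve_i^\top:v\in\{\pm1\}^n,\ i\in\langle n\rangle\}$. Each mode has an eigenvalue $\pm1$ and does not increase $\|\cdot\|_\infty$, so $\rho(\Sigma)=1$. We claim that, with $v$ uniform on $\{\pm1\}^n$,
\[ \rho_1(\Sigma)=m_n:=\E|\mathbf 1^\top v|. \]
The same constant governs the approximation of the cross-polytope by zonoids \cite{Schneider}.

The norm $N(x)=\E|v^\top x|$ lies in $\Cl_1$, dominates $\|x\|_\infty$ and equals $m_n$ on sign vectors. Hence $\rho_1(\Sigma)\le m_n$. Conversely, $N$ is convex and invariant under signed permutations, so $N(a)\ge m_n\|a\|_1/n$. For $V\in\Cl_1$, the norm $\bar V$ is a sum of terms $|a^\top x|$, and therefore $\E\bar V(v)\ge\frac{m_n}n\sum_i\bar V(e_i)$. Since $\bar V(v)\le\rho(\Sigma,V)\,\bar V(e_i)$ for all $v$ and $i$, the claim follows.

We have $m_3=3/2$, so the obstruction already appears in dimension three. We also have $m_8=35/16>2$. In dimension eight, the system $\frac12\Sigma$ thus has JSR $1/2$ but no Lyapunov function in $\Cl_1$.
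\end{exmp}

\section{Conclusions}

For ReLU networks that are convex by construction, depth determines the worst-case precision of the JSR bound. With $M$ modes and unlimited width, depth $n^s$ yields the factor $M^{1/(2+2s)}$ in the limit, and no better. Improving on ellipsoids at logarithmic depth requires a change of architecture, such as negative hidden weights or maximum units. The latter preserve convexity.

Some questions remain. The bounds of Theorem~\ref{Thm:Main} differ by powers of $\log n$, which are significant in moderate dimension. The systems of Theorem~\ref{Thm:Lower} are built from random signs, and explicit ones would make useful benchmarks. Finally, our results place the least total number of neurons between $n^{p/2-1}$ and $n^{p/2}$, up to logarithmic factors, and we do not know its exponent.

\end{document}
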